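# Solving Nonlinear Implicit Graph Neural Networks with Subgraph Supernodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit graph neural networks define their embeddings as the fixed point of a contractive layer. They reach distant nodes only when the contraction factor $\alpha$ is close to one, and fixed-point iteration then needs about $1/(1-\alpha)$ steps. We prove that subgraph supernodes remove this cost, even when the node updates are arbitrary nonlinear contractions given as black boxes. For every undirected $n$-node graph with polynomially bounded weights, we construct one hierarchy of overlapping subgraphs. On this hierarchy, the equilibrium of every such layer of width $d$ is computed to relative error $\epsilon$ in $\exp(O(\sqrt{\log n\log\log n}))$ rounds of message passing, provided that $d$, $\log\frac1{1-\alpha}$ and $\log\frac1\epsilon$ are polylogarithmic. The total work, including the construction, is almost linear in the number of edges. The layer need not be smooth, have symmetric weights or minimize an energy. Without supernodes, $\Omega(n)$ rounds can be necessary.

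## 1. Introduction

Many predictions on graphs depend on information that lies far from the node or subgraph being classified. Implicit graph neural networks (Gu et al., 2020) address this by running one message-passing layer to equilibrium. A contraction condition makes the equilibrium unique.

The same condition limits the range of the model. Influence decays geometrically with distance, at a rate set by the contraction factor $\alpha$, and moving $\alpha$ toward one slows the solver (Liu et al., 2022). Long range is therefore paid for with a long sequential computation.

Zhong et al. (2025) combine implicit layers with a second device.Their Implicit Subgraph Neural Network (`ISNN`) runs on a *hybrid graph*, in which supernodes represent subgraphs and act as shortcuts. They regard shortcuts alone as insufficient for general long-range interactions. Their training algorithm accordingly keeps an inner fixed-point loop, whose length in their analysis grows like $1/(1-\alpha)$. This raises a basic question: **can suitably chosen supernodes do the work of that loop on every graph?**

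For a linear layer with symmetric weights, fast solvers for graph Laplacians suggest that they can. Nonlinear layers are a different matter. Their Jacobians depend on the unknown equilibrium, an activation can switch off whole regions of the graph, and nonsymmetric weights leave no energy to minimize.

**Present work.** We answer the question positively for layers that aggregate linearly and then apply an arbitrary Euclidean contraction at each node. Our solver never linearizes these contractions. It replaces the *graph* by a shallow tree of supernodes and keeps exact copies of the nonlinear maps at the leaves. Each supernode then faces a fixed-point problem in only $2d$ dimensions, which cutting planes solve with logarithmic dependence on $1/(1-\alpha)$. An outer iteration corrects for the difference between the tree and the graph.

The paper makes three contributions:

- We give **one hybrid graph that serves all such layers**. For any height $k$, each node and edge lies in $(\log n)^{O(k)}$ supernodes, and the equilibrium is computed in $n^{O(1/k)}\big(d\log\frac{n}{(1-\alpha)\epsilon}\big)^{O(k)}$ rounds (Theorem 3.6).
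- We obtain, to our knowledge, the first solver for these layers with **almost-linear work and $n^{o(1)}$ parallel depth** in the regime where $1/(1-\alpha)$ is polynomial in $n$.
- We show that the result covers the `ISNN` and `IGNN` layers and their **backward passes**, and that no comparable round bound is possible on the base graph.

## 2. Related Work

**Graph Implicit Models:** `IGNN` (Gu et al., 2020) uses fixed-point iteration. `EIGNN` (Liu et al., 2021), whose layer `ISNN` adopts, is linear and has a closed form based on an eigendecomposition. `MGNNI` (Liu et al., 2022) extends the range by using powers of the adjacency matrix.

**Fixed-Point Computation:** For a general contraction in high dimension, deterministic methods cannot avoid a number of evaluations of order $1/(1-\alpha)$ (Park & Ryu, 2022). Cutting-plane methods depend logarithmically on this quantity but polynomially on the dimension (Sikorski et al., 1993; Huang et al., 1999). For a graph layer that dimension is $nd$. Dong et al. (2022) minimize decomposable convex functions with nearly linearly many calls to the summands. Their method is sequential and requires a convex objective.

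**Laplacian Solvers:** Symmetric diagonally dominant systems and their block analogues have nearly-linear-work parallel solvers (Peng & Spielman, 2014; Kyng et al., 2016). The closest nonlinear result we know is that of Chen et al. (2021), who minimize a Laplacian energy plus convex piecewise quadratic functions of *scalar* node variables in nearly linear sequential time. We borrow their principle of approximating the graph while retaining the node nonlinearities. For the scalar problem with nonnegativity constraints, Vladu (2025) obtains depth $\tilde O(n^{1/3})$. Neither result treats coupled channels or layers without an energy.

**Multilevel Methods:** Trees over clusters of nodes go back to Gremban (1996) and Räcke (2002). Our estimates follow the stable-decomposition approach to multilevel preconditioning (Bramble et al., 1990). We also use Cauchy sketches (Indyk, 2006), shifted grids (Chan, 1998), the two-projection description of a random walk (Szegedy, 2004), the correspondence between nonexpansive and monotone maps (Minty, 1962), forward-backward splitting (Lions & Mercier, 1979), and nested decomposition (Birge, 1985).

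## 3. Methodology

### 3.1. Preliminaries

**Notation:** Let $G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $n\ge2$ nodes, possibly with loops, whose edge weights satisfy $w_{uv}\ge1$. Put $\deg_v=\sum_u w_{uv}$ and $N=\lceil4\sum_v\deg_v\rceil$. An unweighted graph has $N\le4n^2$. The normalized adjacency matrix is $\mathbf A_{uv}=w_{uv}/\sqrt{\deg_u\deg_v}$. We write $|\cdot|$ for the Euclidean norm. All implied constants are absolute.

**Graph Implicit Models:** The equilibrium $\mathbf Z^*\in\mathbb R^{n\times d}$ has rows

$$z_v^*=f_v\big((\mathbf A\mathbf Z^*)_v\big),\qquad v\in\mathcal V. \tag{1}$$

The node map $f_v:\mathbb R^d\to\mathbb R^d$ contains the trainable weights and the features of $v$.

**Assumption 3.1.** For some $\alpha\in(0,1)$, we have $|f_v(y)-f_v(y')|\le\alpha|y-y'|$ for all $v,y,y'$.

Since $\|\mathbf A\|\le1$, the equilibrium exists and is unique. For a target accuracy $\epsilon\in(0,1)$, put

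$$s=\frac{1-\alpha}{1+\alpha},\qquad \ell=\log_2\frac{N}{(1-\alpha)\epsilon}.$$

### 3.2. Hierarchical Subgraph Representation

An *arc* is an ordered pair $e=(u,v)$ with $w_e:=w_{uv}>0$. An *arc field* $M$ assigns a vector to each arc. We use the inner product $\langle M,M'\rangle=\sum_e w_e\langle M_e,M'_e\rangle$ and its norm $\|\cdot\|$.

Let $\Pi_t$ replace each value by the weighted mean over the arcs with the same tail, and let $\Pi_h$ do the same for heads. Both are orthogonal projections. The roughness of an arc field is

$$Q(M)=\|(I-\Pi_t)M\|^2+\|(I-\Pi_h)M\|^2 .$$

The *incidence graph* $G'$ has a vertex for each arc, and a tail copy and a head copy of each node. It joins $e=(u,v)$ to the tail copy of $u$ and to the head copy of $v$, both with weight $w_e$. Its degrees sum to at most $N$. Let $\mathcal D(h)=\sum_{\{u,v\}}w_{uv}|h_u-h_v|^2$ be the Dirichlet energy on $G'$. Then $Q(M)$ is the minimum of $\mathcal D(h)$ over the extensions $h$ of $M$ to $G'$. The minimum is attained by giving each node copy the weighted mean of its arcs.

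**Definition 3.2.** A *hybrid graph of height $k$* adds to $G$ a forest $\mathcal T$ of supernodes, with leaves at level $0$ and roots at level $k$. Each supernode $x$ has a membership function $\phi_x\ge0$ on $G'$, whose support specifies its nodes and edges. A leaf has a single member, and we say that it lies *over* that member. The membership function of any other supernode is the sum of those of its children. The membership functions of the roots sum to one.

A *round* is one broadcast or weighted-sum aggregation of vectors in $\mathbb R^{2d}$. It takes place between nodes and incident edges, between members and their leaves, or along $\mathcal T$. In a round, every unit may perform $O(d^2)$ real arithmetic operations, and a leaf over $(u,v)$ may evaluate $f_u$ and $f_v$ once.

Let $F$ assign a vector to each supernode. Its *readout* is the arc field $(RF)_e=\sum_{x\text{ leaf}}\phi_x(e)F_x$. Write $\bar x$ for the parent of $x$.

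**Proposition 3.3.** *Let $1\le k\le\log_2N$ be an integer, $b=N^{3/k}$, and $t_j=b^j/N$. There are a hybrid graph of height $k$, vertex weights $\mu_v\ge1$ on $G'$, and a number $1\le\lambda\le\log^{O(1)}N$ with the following properties. Put $m_x=\sum_v\mu_v\phi_x(v)$, put $c_x=m_x/t_j$ for $x$ at level $j<k$, and let*

$$[F]^2=\sum_{x\text{ not a root}}c_x|F_x-F_{\bar x}|^2 .$$

1. *Each vertex of $G'$ belongs to $(\log N)^{O(k)}$ supernodes, and $N^{-O(k)}\le m_x\le2N$.*
2. *$Q(RF)\le\lambda[F]^2$ for every $F$.*
3. *For every arc field $M$ there is an $F$ that equals $M_e$ at every leaf over each arc $e$ and satisfies $[F]^2\le32kb\,Q(M)$ and $\sum_{x\text{ root}}|F_x|^2\le\|M\|^2$.*

We prove this in Section 3.5. The exact agreement at the leaves in part 3 is what allows us to place nonlinear maps there.

### 3.3. Formulation and Optimization

We first turn (1) into a monotone equation. Let $\tilde f_v(y)=f_v(\sqrt{\deg_v}\,y)/\sqrt{\deg_v}$, which is again an $\alpha$-contraction. For arc fields $X=(X^1,X^2)$ with values in $\mathbb R^{2d}$, define

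$$TX=(\Pi_h\Pi_tX^1,\ \Pi_t\Pi_hX^2),\qquad \Phi_{(u,v)}(y^1,y^2)=\big(\tilde f_u(y^2),\tilde f_v(y^1)\big).$$

Let $X^*_{(u,v)}=(z_u^*/\sqrt{\deg_u},\,z_v^*/\sqrt{\deg_v})$. Then

$$(TX^*)_{(u,v)}=\big((\mathbf A\mathbf Z^*)_v/\sqrt{\deg_v},\ (\mathbf A\mathbf Z^*)_u/\sqrt{\deg_u}\big),$$

so $X^*=\Phi(TX^*)$. Each $\Phi_e$ is an $\alpha$-contraction, so $I+\Phi_e$ is a bijection. Lemma 3.4 below shows that $I+T$ is invertible. Set

$$g_e=(I-\Phi_e)\circ(I+\Phi_e)^{-1},\qquad S=(I-T)(I+T)^{-1},\qquad M^*=X^*+TX^*.$$

Since $M^*=(I+\Phi)(TX^*)$, we have $g(M^*)=TX^*-X^*$. Hence

$$SM^*+g(M^*)=0. \tag{2}$$

**Lemma 3.4.** *For all arguments,*

1. *$\langle g_e(\xi)-g_e(\xi'),\xi-\xi'\rangle\ge s|\xi-\xi'|^2$;*
2. *$\langle X,(I+T)X\rangle\ge\frac34\|X\|^2$;*
3. *$Q(M)\le2\langle SM,M\rangle$ and $\langle SM,M'\rangle^2\le\langle SM,M\rangle\,Q(M')$.*

*Proof.* Write $\xi=y+\Phi_e(y)$ and $\xi'=y'+\Phi_e(y')$. The inner product in part 1 equals $|y-y'|^2-|\Phi_e(y)-\Phi_e(y')|^2\ge(1-\alpha^2)|y-y'|^2$. Part 1 follows because $|\xi-\xi'|\le(1+\alpha)|y-y'|$.

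For the rest it suffices to treat one component, where $T=\Pi\Pi'$ for two orthogonal projections. Since $\|\Pi-\Pi'\|\le1$,

$$\langle X,TX\rangle=\langle\Pi X,\Pi'X\rangle\ge-\tfrac14\|(\Pi-\Pi')X\|^2\ge-\tfrac14\|X\|^2 .$$

This is part 2. Now let $M=X+TX$, $U=(I-\Pi')X$ and $V=(I-\Pi)\Pi'X$. Then $SM=U+V$ and $\langle SM,M\rangle=\|X\|^2-\|TX\|^2=\|U\|^2+\|V\|^2$. From $M=2\Pi'X+U-V=2TX+U+V$ we get

$$Q(M)\le\|U-V\|^2+\|U+V\|^2=2\langle SM,M\rangle .$$

Finally, $\langle SM,M'\rangle=\langle U,(I-\Pi')M'\rangle+\langle V,(I-\Pi)M'\rangle$, and Cauchy–Schwarz completes part 3. □

Put $c_x=s$ and $F_{\bar x}=0$ when $x$ is a root, and define

$$\langle F,F'\rangle_{\mathcal T}=\sum_xc_x\langle F_x-F_{\bar x},F'_x-F'_{\bar x}\rangle .$$

Given an estimate $M$ of $M^*$, a *tree step* maps $F$ to the $F^+$ that satisfies, for all $F'$,

$$\lambda\langle F^+-F,F'\rangle_{\mathcal T}+\sum_e\ \sum_{x\text{ leaf over }e}w_e\phi_x(e)\,\big\langle g_e(M_e+F_x^+)+r_e,\ F'_x\big\rangle=0,\qquad r=S(M+RF). \tag{3}$$

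The graph enters only through the known field $r$, so the unknowns interact only along $\mathcal T$. Appendix B shows that (3) has a unique solution and explains how to compute it.

**Algorithm 1** Supernode Equilibrium Solver

1. **Input:** hybrid graph, node maps $f_v$, $\alpha$, $\epsilon$.
2. $M\leftarrow0$ and $K\leftarrow\lceil256\lambda kb\rceil$.
3. **repeat** for $O(\ell)$ phases:
   - $F^0\leftarrow0$.
   - **for** $i=1,\dots,K$: obtain $F^i$ from $F^{i-1}$ by the tree step (3).
   - $M\leftarrow M+\frac1K\sum_{i=1}^KRF^i$.
4. $X\leftarrow(I+T)^{-1}M$.
5. **Return:** $\hat z_u=\deg_u^{-1/2}\sum_vw_{uv}X^1_{(u,v)}$ for all $u$.

### 3.4. Convergence Analysis

We measure errors in the norm $\|M\|_*^2=Q(M)+s\|M\|^2$. The next lemma shows that the number of tree steps needed to halve the error does not depend on the layer.

**Lemma 3.5.** *The tree step is nonexpansive in $\|\cdot\|_{\mathcal T}$. A phase with exact tree steps at least halves $\|M-M^*\|_*$.*

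*Proof.* Take two inputs of (3) with difference $E$, and let $E^+$ be the difference of their outputs. Subtract the two equations and take $F'=E^+$. By Lemma 3.4(1) and Jensen's inequality,

$$\tfrac\lambda2\big(\|E^+\|_{\mathcal T}^2-\|E\|_{\mathcal T}^2+\|E^+-E\|_{\mathcal T}^2\big)+s\|RE^+\|^2+\langle SRE,RE^+\rangle\le0 .$$

Lemma 3.4(3) and Proposition 3.3(2) give

$$\langle SRE,RE^+\rangle\ge\tfrac12\langle SRE,RE\rangle-\tfrac12Q\big(R(E^+-E)\big)\ge\tfrac14Q(RE)-\tfrac\lambda2\|E^+-E\|_{\mathcal T}^2 .$$

Therefore

$$\lambda\|E^+\|_{\mathcal T}^2+2s\|RE^+\|^2+\tfrac12Q(RE)\le\lambda\|E\|_{\mathcal T}^2, \tag{4}$$

which proves the first claim.

Apply Proposition 3.3(3) to $M^*-M$ and call the result $F^*$. Then $RF^*=M^*-M$ and $\|F^*\|_{\mathcal T}^2\le32kb\|M^*-M\|_*^2$. At every leaf $x$ over $e$ we have $M_e+F_x^*=M_e^*$. By (2), $F^*$ is thus a fixed point of the tree step.

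Sum (4) over $E=F^i-F^*$ for $i=0,\dots,K$, using one extra step in the analysis only. This gives

$$\sum_{i=1}^K\|M+RF^i-M^*\|_*^2\le2\lambda\|F^*\|_{\mathcal T}^2\le64\lambda kb\,\|M-M^*\|_*^2 .$$

Divide by $K$ and use convexity. □

We can now state the main result, whose proof is completed in Appendix B.

**Theorem 3.6.** *Let $1\le k\le\log_2N$ be an integer. From $G$ and $k$ alone, one can construct a hybrid graph of height $k$, in which each node and edge belongs to $(\log N)^{O(k)}$ supernodes, with the following property. For all $d,\alpha,\epsilon$ and all node maps satisfying Assumption 3.1, Algorithm 1 returns $\hat{\mathbf Z}$ with*

$$\|\hat{\mathbf Z}-\mathbf Z^*\|_F\le\epsilon\|\mathbf Z^*\|_F\qquad\text{within}\qquad N^{3/k}\,(d\,\ell)^{O(k)}\ \text{ rounds}.$$

*The construction is randomized, succeeds with probability at least $1-1/N$, and takes $|\mathcal E|(\log N)^{O(k)}$ work and $\log^{O(1)}N$ parallel depth. The solver is deterministic and accesses the node maps only by evaluating them.*

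**Remark 3.7.** Suppose that $N=n^{O(1)}$, and take $k=\lceil\sqrt{\log N/\log(d\ell)}\,\rceil$. If $d$ and $\ell$ are polylogarithmic in $n$, both the number of rounds and the number of supernodes per node or edge are $\exp(O(\sqrt{\log n\log\log n}))$. Both remain $n^{o(1)}$ whenever $d\ell=n^{o(1)}$. Counting an evaluation of a node map as one operation, the whole computation then takes $|\mathcal E|\,n^{o(1)}$ work and $n^{o(1)}$ parallel depth.

### 3.5. Hybrid Graph Construction

In this subsection and in Appendix A, $u$ and $v$ range over the vertices of $G'$, and $w$ denotes its edge weights. A *soft partition* is a family $\pi=(\pi_C)_C$ of nonnegative functions that sum to one. Put

$$H_\pi(u,v)=\sum_C\big(\sqrt{\pi_C(u)}-\sqrt{\pi_C(v)}\big)^2 .$$

We need one soft partition for each scale $t_j$. Its memberships must vary slowly along edges, and low-energy functions must be nearly constant on its parts. A suitable reweighting $\mu$ of the vertices makes both possible on every graph.

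**Lemma 3.8.** *There are weights $\mu_v\ge1$ with sum at most $2N$, a number $2\le B\le\log^{O(1)}N$, and soft partitions $\pi^0,\dots,\pi^k$ of $G'$ with the following properties. The partition $\pi^0$ consists of the singletons, $\pi^k$ consists of the connected components, and for every $j$:*

- *(a) each vertex has $O(\log^2N)$ nonzero memberships in $\pi^j$, each at least $N^{-O(1)}$;*
- *(b) $\sum_uw_{uv}H_{\pi^j}(u,v)\le B\mu_v/t_j$ for every $v$;*
- *(c) $\sum_{C,v}\mu_v\pi_C^j(v)|h_v-\bar h_C|^2\le8t_j\mathcal D(h)$ for every $h$, where $\bar h_C$ is the mean of $h$ under the weights $\mu\pi_C^j$.*

*They can be found with probability at least $1-1/N$ in $|\mathcal E|\log^{O(1)}N$ work and $\log^{O(1)}N$ depth.*

*Proof of Proposition 3.3.* A supernode at level $j$ is a tuple $x=(C_j,\dots,C_k)$ for which $\phi_x=\prod_{i\ge j}\pi^i_{C_i}$ is not identically zero. Its parent is obtained by deleting $C_j$. This is a hybrid graph, and part 1 follows from (a).

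For part 2, the readout, taken on all of $G'$, equals

$$\sum_{x\text{ root}}\phi_xF_x+\sum_{j<k}h^j,\qquad h^j=\sum_{x\text{ at level }j}\phi_x\,(F_x-F_{\bar x}).$$

The first sum is constant on components. The functions $\phi_x$ at level $j$ form the product of the soft partitions $\pi^j,\dots,\pi^k$. The quantity $1-H/2\in[0,1]$ is multiplicative under such products, so $H_\phi\le\sum_{i\ge j}H_{\pi^i}$. Since $b\ge2$, (b) gives $\sum_uw_{uv}H_\phi(u,v)\le2B\mu_v/t_j$.

Let $a_v=\sum_{x\text{ at level }j}\phi_x(v)|F_x-F_{\bar x}|^2$. Factor $\phi_x(u)-\phi_x(v)$ as a difference of squares and apply Cauchy–Schwarz to obtain $|h_u^j-h_v^j|^2\le2H_\phi(u,v)(a_u+a_v)$. Thus

$$\mathcal D(h^j)\le\frac{4B}{t_j}\sum_v\mu_va_v=4B\sum_{x\text{ at level }j}c_x|F_x-F_{\bar x}|^2 .$$

Since $Q(RF)\le\mathcal D(\sum_jh^j)\le k\sum_j\mathcal D(h^j)$, part 2 holds with $\lambda=4kB$.

For part 3, let $h$ be the extension of $M$ with $\mathcal D(h)=Q(M)$, and put $F_x=\bar h_{C_j}$ for $x=(C_j,\dots,C_k)$. A leaf over $e$ receives $M_e$. Using $|F_x-F_{\bar x}|^2\le2|F_x-h_v|^2+2|h_v-F_{\bar x}|^2$ and (c), we get

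$$\sum_{x\text{ at level }j}m_x|F_x-F_{\bar x}|^2\le16(t_j+t_{j+1})\mathcal D(h)\le32b\,t_j\,Q(M).$$

Divide by $t_j$ and sum over $j<k$. Finally, each root value is a convex combination of the values $M_e$ in its own component. Since $w_e\ge1$, this gives the bound on the roots. □

## 4. Consequences

### 4.1. Existing Layers

The `ISNN` layer has $f_v(y)=\alpha\,h(\mathbf W)y+x_v$ with $\|h(\mathbf W)\|\le1$, so it satisfies Assumption 3.1. It still does if it is followed by any 1-Lipschitz activation or multilayer perceptron. The graph $G$ may itself be the label-aware hybrid graph of Zhong et al. (2025), provided that its weights are symmetric and nonnegative.

`IGNN` uses $f_v(y)=\sigma(\mathbf Wy+x_v)$, with a coordinatewise 1-Lipschitz $\sigma$ and $\|\mathbf W\|_\infty\le a<1$. A rescaling of the channels reduces it to our setting. Let $|\mathbf W|$ be the entrywise absolute value, $\alpha=(1+a)/2$, and $\omega=\sum_{j\ge0}(|\mathbf W|^\top/\alpha)^j\mathbf 1$. Then $|\mathbf W|^\top\omega\le\alpha\omega$ and $1\le\omega_i\le2d/(1-a)$. By Cauchy–Schwarz,

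$$\sum_i\omega_i(\mathbf Wy)_i^2\le a\sum_{i,j}\omega_i|\mathbf W_{ij}|y_j^2\le\alpha^2\sum_j\omega_jy_j^2 .$$

So Assumption 3.1 holds after channel $i$ is scaled by $\sqrt{\omega_i}$. This adds $O(\log\frac{2d}{1-a})$ to $\ell$.

### 4.2. Training

Suppose that the node maps have Jacobians $J_v$ at the equilibrium, and let $\mathcal L$ be the loss. Implicit differentiation requires the solution of

$$p_v=J_v^\top\big((\mathbf A\mathbf P)_v+\nabla_{z_v}\mathcal L\big).$$

This is another instance of (1), because $\|J_v\|\le\alpha$. The hybrid graph does not depend on the trainable weights. It is therefore built once and serves every forward and backward pass during training.

### 4.3. Efficiency

The supernodes are necessary for the round bound.

**Proposition 4.1.** *On the unweighted path with $n$ nodes, with $d=1$, $1-\alpha=n^{-3}$ and $\epsilon=1/2$, every deterministic solver that communicates only along $G$ needs $\Omega(n)$ rounds.*

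*Proof.* Take $f_v(y)=\alpha y\pm\mathbb 1[v=1]$, where node $1$ is an endpoint. Let $\psi_v=\sqrt{\deg_v/(2n-2)}$ be the top eigenvector of $\mathbf A$. The other eigenvalues are at most $\cos(\pi/(n-1))$. Hence $\mathbf Z^*$ equals $\pm n^3\psi_1\psi$, which has norm $\Theta(n^{5/2})$, plus a vector of norm $O(n^2)$.

The far half of the path thus carries a fraction $1/2-o(1)$ of $\|\mathbf Z^*\|_F^2$. After fewer than $n/2-1$ rounds, its output is the same for both signs. For one sign, the relative error is then at least $1/\sqrt2-o(1)$. □

## 5. Conclusion

On every undirected graph, one hierarchy of overlapping subgraphs lets us compute the equilibrium of any layer of the form (1) with subpolynomially many rounds, in the parameter range of Remark 3.7. Long range therefore does not force a long sequential computation, even for nonlinear layers.

The result is asymptotic. Its constants are large, and we make no claim about practical speed. It does not cover directed graphs or attention-based aggregation, and we do not know whether the number of rounds can be made polynomial in $d$ and $\ell$.

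## A. Proof of Lemma 3.8

Let $G'$ have $n'\le N$ vertices and Laplacian $L$. Put $J=\lceil\log_2n'\rceil$ and $\eta=1/(2J)$. In matrix expressions, we identify a weight vector with its diagonal matrix. For a matrix $E$, we write $E(u)$ for its row $u$.

**Lemma A.1.** *Let $0\le\nu\le\mu$ with $\mu\ge1$ and $\|\nu\|_1\ge1$. Let $0<t\le N^2$ and $E=(\mu+tL)^{-1}\nu$. One can sample $O(\log N)$ functions $\theta$, each with $t\mathcal D(\theta)=O(\|\nu\|_1\log N)$, such that with probability at least $1-N^{-10}$,*

$$\|E(u)-E(v)\|_1>\eta\quad\Longrightarrow\quad|\theta_u-\theta_v|\ge\eta/2\ \text{ for some }\theta .$$

*This remains true if each value of each $\theta$ is changed by at most $\min(\eta/4,N^{-2})$.*

*Proof.* Let $\zeta$ have independent standard Cauchy entries, let $y=E\zeta$, and let $\theta$ be $y$ clipped to $[-8,8]$.

The matrix $E$ is nonnegative with row sums at most one. So each $y_u$ is Cauchy with scale at most one, and $\Pr(|y_u|>8)<1/12$. The difference $y_u-y_v$ is Cauchy with scale $\|E(u)-E(v)\|_1$. If this scale exceeds $\eta$, then $|\theta_u-\theta_v|\ge\eta$ with probability at least $1/2-1/6=1/3$.

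Take the inner product of $(\mu+tL)y=\nu\zeta$ with $\theta$. Since $\theta_vy_v\ge0$ and $(\theta_u-\theta_v)^2\le(\theta_u-\theta_v)(y_u-y_v)$, we obtain

$$t\mathcal D(\theta)\le8\sum_v\nu_v|\zeta_v| .$$

We have $\Pr(\max_v|\zeta_v|>24N)\le1/24$ and $\mathbb E\min(|\zeta_v|,24N)=O(\log N)$. By Markov's inequality, with probability at least $11/12$ both $\max_v|\zeta_v|\le24N$ and $\sum_v\nu_v|\zeta_v|=O(\|\nu\|_1\log N)$ hold. If either fails, replace $\theta$ by zero.

Each trial now satisfies the energy bound and separates a given pair by $\eta$ with probability at least $1/4$. Take $O(\log N)$ trials and a union bound over pairs. The permitted perturbation reduces a separation by at most $\eta/2$, and it changes $t\mathcal D(\theta)$ to at most $2t\mathcal D(\theta)+1$. □

*Proof of Lemma 3.8.*

**The weights.** We build nonnegative vectors $\nu_0=\mathbf 1,\nu_1,\dots,\nu_J$ with $\|\nu_r\|_1=2^{-r}n'$. Write $\mu_r=\nu_0+\dots+\nu_r$.

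At stage $r<J$, apply Lemma A.1 to $(\nu_r,\mu_r,t_j)$ for each $0<j<k$, and call the resulting family $\Theta_{r,j}$. For a sufficiently large $B_0=O(\log^3N)$, the vector with entries

$$\frac1{B_0}\sum_j\sum_{\theta\in\Theta_{r,j}}t_j\sum_uw_{uv}(\theta_u-\theta_v)^2$$

has sum at most $\|\nu_r\|_1/2$. Add a constant to reach this sum exactly, and call the result $\nu_{r+1}$.

Let $\mu=\mu_{J-1}$. Then $\mu\ge1$ and $\|\mu\|_1\le2N$. Since $\nu_J\le\mathbf 1=\nu_0$, we also have $\nu_1+\dots+\nu_J\le\mu$.

Fix $0<j<k$. Concatenate the families $\Theta_{r,j}$ into a map $\Theta$ from $G'$ to $\mathbb R^p$, where $p=O(\log^2N)$ is known in advance. Then

$$\sum_uw_{uv}\|\Theta(u)-\Theta(v)\|_\infty^2\le B_0\mu_v/t_j . \tag{5}$$

**Vertices with close sketches.** Let $P_r=(\mu_r+t_jL)^{-1}\mu_r$, which is a stochastic matrix, and let $E_r=(\mu_r+t_jL)^{-1}\nu_r$. Then $P_0=E_0$, and the resolvent identity gives

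$$P_r=P_{r-1}+E_r(I-P_{r-1}).$$

Right multiplication by $I-P_{r-1}$ at most doubles the $\ell_1$ norm of a row vector. Put $P=P_{J-1}$. If $\|\Theta(u)-\Theta(v)\|_\infty<\eta/2$, then Lemma A.1 yields

$$\|P(u)-P(v)\|_1\le2\sum_{r<J}\|E_r(u)-E_r(v)\|_1\le2J\eta=1 .$$

For such a pair, $\sum_y\min(P_{uy},P_{vy})\ge1/2$. Let $\Gamma_u=\sum_yP_{uy}|h_u-h_y|^2$. Summing $|h_u-h_v|^2\le2|h_u-h_y|^2+2|h_v-h_y|^2$ against these minima gives

$$|h_u-h_v|^2\le4(\Gamma_u+\Gamma_v). \tag{6}$$

The matrix $\mu P$ is symmetric. Also $\mu-\mu P\preceq t_jL$, by the inequality $1-\frac1{1+z}\le z$ applied to the eigenvalues of $t_j\mu^{-1/2}L\mu^{-1/2}$. Hence

$$\sum_u\mu_u\Gamma_u=2\operatorname{tr}\,h^\top(\mu-\mu P)h\le2t_j\mathcal D(h). \tag{7}$$

**The partitions.** Put $\delta=\eta/(4(p+1))$. Take the grid of open cubes of side $\eta/2$ in $\mathbb R^p$ and its translates by $2i\delta\mathbf 1$, for $i=0,\dots,p$. Each coordinate of a point is at distance less than $\delta$ from the walls of at most one of these $p+1$ grids. So every point lies at depth at least $\delta$ in some cube. For each cube $C$, let

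$$\tau_C(v)=\min\big\{1,\ \operatorname{dist}_\infty(\Theta(v),\mathbb R^p\setminus C)/\delta\big\},\qquad\pi_C^j(v)=\tau_C(v)^2/|\tau(v)|^2 ,$$

and discard the cubes that contain no vertex.

The vector $\tau(v)$ has at most $p+1$ nonzero entries, and $|\tau(v)|\ge1$. When applying Lemma A.1, we round every $\theta$ to a multiple of $\delta/N^2$. Each nonzero $\tau_C(v)$ is then at least $N^{-2}$, which proves (a).

The vector $\sqrt{\pi^j(v)}$ is the projection of $\tau(v)$ onto the unit ball. Therefore

$$H_{\pi^j}(u,v)\le|\tau(u)-\tau(v)|^2\le2(p+1)\delta^{-2}\|\Theta(u)-\Theta(v)\|_\infty^2 .$$

Together with (5), this proves (b).

Any two members of a cube satisfy (6). A variance is half the mean squared difference of two independent samples, so the left side of (c) is at most $4\sum_v\mu_v\Gamma_v$. Now (7) proves (c).

**The extreme levels.** At levels $0$ and $k$, (a) is immediate. At level $0$, (c) is trivial, and the left side of (b) is at most $2N=2/t_0$. At level $k$, (b) is trivial. Two vertices of one component satisfy $|h_u-h_v|^2\le N\mathcal D(h)$, by Cauchy–Schwarz along a path. So the left side of (c) is at most $2N^2\mathcal D(h)=2t_k\mathcal D(h)$.

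**Cost.** We solve $\log^{O(1)}N$ symmetric diagonally dominant systems, each with $O(|\mathcal E|)$ nonzero entries and condition number $N^{O(1)}$, to accuracy $N^{-O(1)}$. The solver of Peng & Spielman (2014) handles each such system in $|\mathcal E|\log^{O(1)}N$ work and $\log^{O(1)}N$ depth. Checking residuals and repeating makes its failure probability at most $N^{-10}$. Grouping the vertices by cube is a sort. A union bound gives the stated success probability. □

## B. Proof of Theorem 3.6

We first give an inexact version of the ellipsoid method of Sikorski et al. (1993).

**Lemma B.1.** *Let $\psi$ be a $(1-\gamma)$-contraction of $\mathbb R^{2d}$ with fixed point $\xi^*$, where $|\xi^*|\le\varrho$, and let $0<\delta\le\varrho$. One can find $\xi$ with $|\xi-\xi^*|\le\delta$ in $O(d^2\log\frac{2\varrho}{\gamma\delta})$ steps. Each step uses $O(d^2)$ operations and at most one evaluation of $\psi$, at a point of norm at most $2\varrho$ and with error at most $\gamma^2\delta/16$.*

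*Proof.* Run the central-cut ellipsoid method from the ball of radius $2\varrho$ about the origin. If the center $\xi$ lies outside this ball, cut with a half-space that contains the ball.

Otherwise, let $\tilde u$ be the computed value of $u=\xi-\psi(\xi)$, and put $\Delta=\xi-\xi^*$. Then $\langle u,\Delta\rangle\ge\gamma|\Delta|^2$ and $|u|\le2|\Delta|$. If $|\tilde u|\le\gamma\delta/2$, then $|\Delta|\le\delta$ and we stop.

If not, then $|\Delta|\ge\gamma\delta/8$, so $|\tilde u-u|\le\gamma|\Delta|/2$. It follows that $\langle\tilde u,\Delta\rangle\ge\gamma|\Delta|^2/2$ and $|\tilde u|\le3|\Delta|$. The half-space $\{\xi':\langle\tilde u,\xi'-\xi\rangle\le0\}$ therefore contains the ball of radius $\gamma^2\delta/48$ about $\xi^*$, and we cut with it.

This small ball stays in every ellipsoid, while each cut multiplies the volume by at most $e^{-1/(4d+2)}$. The bound on the number of steps follows. □

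*Proof of Theorem 3.6.* Lemma 3.8 and Proposition 3.3 give the hybrid graph. Its supernodes are found by listing and sorting the $(\log N)^{O(k)}$ tuples of each vertex, which gives the stated construction cost.

**Normalization.** Let $\rho^2=\sum_v|f_v(0)|^2$. Each component of $G'$ contains a copy of every node, so one pass up and down $\mathcal T$ computes $\rho$. If $\rho=0$, then $\mathbf Z^*=0$. Otherwise, replace $f_v(y)$ by $f_v(\rho y)/\rho$. We may thus assume $\rho=1$, which gives $1/2\le\|\mathbf Z^*\|_F\le1/(1-\alpha)$ and $|\Phi_e(0)|\le\sqrt2$.

**Structure of a tree step.** Put $\Delta=F^+-F$. For each supernode $x$, we define a nonexpansive map $\mathcal J_x$. It returns the value of $\Delta_x$ forced by the equations (3) on the subtree of $x$, given $\Delta_{\bar x}=\xi$.

At a leaf over a node copy, $\mathcal J_x$ is the identity. At a leaf over an arc $e$, equation (3) reads

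$$\Delta_x+\kappa\big(g_e(a+\Delta_x)+r_e\big)=\xi,\qquad a=M_e+F_x,\quad\kappa=\frac{w_e}{\lambda\mu_eN}\le1 .$$

Substituting $a+\Delta_x=y+\Phi_e(y)$ turns this into

$$y=\frac{\xi+a-\kappa r_e-(1-\kappa)\Phi_e(y)}{1+\kappa}. \tag{8}$$

The right side is an $\alpha$-contraction in $y$, so $\mathcal J_x$ is well defined. It is nonexpansive because $g_e$ is monotone.

At any other supernode $x$, equation (3) reads

$$\Delta_x=\gamma_x\,\xi+(1-\gamma_x)\sum_{x'\text{ child of }x}\frac{m_{x'}}{m_x}\,\mathcal J_{x'}(\Delta_x),\qquad\gamma_x=\frac{c_x}{c_x+\sum_{x'}c_{x'}} . \tag{9}$$

The weights $m_{x'}/m_x$ sum to one. By induction, the right side is a $(1-\gamma_x)$-contraction in $\Delta_x$, and it is $\gamma_x$-Lipschitz in $\xi$. So $\mathcal J_x$ is well defined and nonexpansive. Away from the roots, $\gamma_x=1/(1+b)$. At a root, $\gamma_x\ge s/(1+2N^2)$. In both cases $\gamma_x\ge2^{-O(\ell)}$.

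The unique solution of (3) is now obtained from the top down: $\Delta_x=\mathcal J_x(0)$ at a root, and $\Delta_x=\mathcal J_x(\Delta_{\bar x})$ elsewhere.

**Rounds per tree step.** Suppose that all entries of $M$ and $F$ are at most $2^{O(k\ell)}$, and that we want $\Delta$ to accuracy $2^{-O(k\ell)}$.

By (8), $|\mathcal J_x(0)|\le2^{O(k\ell)}$ at the leaves. By (9), $|\mathcal J_x(0)|\le\gamma_x^{-1}\max_{x'}|\mathcal J_{x'}(0)|$. So a bound of the form $2^{O(k\ell)}$ holds at all levels.

To evaluate $\mathcal J_x(\xi)$, apply Lemma B.1 to (8) or (9). A query to (9) broadcasts one point to the children, evaluates their maps recursively and in parallel, and takes a weighted mean of the answers. From one level to the next, the search radius grows and the tolerance shrinks by factors of at most $2^{O(\ell)}$. Their ratio is therefore $2^{O(k\ell)}$ throughout, and each call makes $O(d^2k\ell)$ queries. We pad every call to this length to keep the supernodes synchronized.

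An evaluation thus takes $O(d^2k\ell)^{k+1}$ rounds. The top-down pass performs $k+1$ successive evaluations, whose errors add because the maps $\mathcal J_x$ are nonexpansive. As $k\le\ell$, this is $(d\ell)^{O(k)}$ rounds in all.

We also need the field $r$. By Lemma 3.4(2) and $\|I+T\|\le2$, the iteration

$$X\leftarrow X+\tfrac18\big(M+RF-(I+T)X\big)$$

contracts by a factor of at most $\sqrt{7/8}$. Hence $O(k\ell)$ rounds on $G$ give $r=(I-T)X$ to accuracy $2^{-O(k\ell)}$. An error in $r_e$ shifts the argument of a leaf map by at most the same amount, so it can be included in the leaf tolerance.

**Accumulated error.** By Proposition 3.3(1), the norms $\|F\|_{\mathcal T}$ and $\max_x|F_x|$ agree up to a factor $2^{O(k\ell)}$. Also $\|RF\|_*\le\sqrt{3N}\max_x|F_x|$. Tree steps are nonexpansive, so the errors of the $K$ steps in a phase add.

With accuracy $2^{-O(k\ell)}$ per step, Lemma 3.5 therefore shows that a computed phase satisfies

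$$\|M_{\rm new}-M^*\|_*\le\tfrac12\|M-M^*\|_*+\epsilon\sqrt s/32 .$$

Initially, $\|M^*\|_*\le2\sqrt3\,\|X^*\|=2\sqrt6\,\|\mathbf Z^*\|_F\le2^{O(\ell)}$. By induction, $\|M-M^*\|_*\le2^{O(\ell)}$ in every phase. The exact iterates of a phase satisfy $\|F^i\|_{\mathcal T}\le2\|F^*\|_{\mathcal T}\le2^{O(\ell)}$, and the computed ones are within the accumulated error of them. This justifies the bounds on $M$ and $F$ assumed above.

After $O(\ell)$ phases, $\|M-M^*\|_*\le\epsilon\sqrt s/8$, so $\|M-M^*\|\le\epsilon/8$. Since $\|(I+T)^{-1}\|\le4/3$, line 4 of Algorithm 1 gives $\|X-X^*\|\le\epsilon/2$ after $O(\ell)$ further rounds. By Cauchy–Schwarz,

$$\|\hat{\mathbf Z}-\mathbf Z^*\|_F\le\|X-X^*\|\le\epsilon/2\le\epsilon\|\mathbf Z^*\|_F .$$

The total number of rounds is $O(\ell)\cdot K\cdot(d\ell)^{O(k)}=N^{3/k}(d\ell)^{O(k)}$. □
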